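\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1.}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\src}{\mathbf{s}}
\newcommand{\tgt}{\mathbf{t}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cand}{\mathrm{Cand}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Two Features or Three: The Approximability of\\ Decision Making Under Strategic Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a decision maker publishes her policy, people may change their features in order to be accepted. Tsirtsis et al.\ proved that maximizing utility under such responses is NP-hard, using costs tailored to a Boolean formula. We ask how well the utility can be approximated when the cost is simply the Euclidean distance between short feature vectors. We first show that three features make the problem as hard to approximate as Label Cover. With $m$ feature values, every factor polylogarithmic in $m$ is NP-hard to achieve, and a factor $2^{(\log m)^{1-\epsilon}}$ is out of reach unless NP has quasi-polynomial time algorithms. Then, we show that three is the exact threshold: with two features, a stochastic policy within a factor $1-\epsilon$ of the optimum can be found in quasi-polynomial time. Finally, for general metric costs, we prove that a factor $m^{1-\epsilon}$ is NP-hard, while a threshold rule always achieves a factor $m$.
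\end{abstract}

\section{Introduction}
Lenders, employers and insurers are often expected to disclose how they decide. Once the rule is known, an applicant can weigh the effort of improving her features against her chances of acceptance. The policy thus shapes the population to which it is applied, and the decision maker should choose it accordingly.

Tsirtsis et al.~\cite{source} modeled this choice as a Stackelberg game over $m$ feature values. Their main theorem (Theorem~1 in~\cite{source}) states that an optimal policy is NP-hard to find. Related models also have hardness results. For pure gaming under metric costs, Hardt et al.~\cite{hardt} ruled out inverse polynomial additive error, and Anagnostides et al.~\cite{anag} showed that local optima in strategic classification are PLS-hard to find. For individuals who can both game and improve, Ahmadi et al.~\cite{ahmadi} proved NP-hardness in growing dimension and gave algorithms in two dimensions, for deterministic rules and objectives that count true and false positives. Haghtalab et al.~\cite{hagh} gave approximation algorithms for linear rules under Euclidean costs. None of these results determines how well the utility in~\cite{source} can be approximated.

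Moreover, the model of~\cite{source} is intended for a few summary features, while its hardness proof uses a cost matrix with no geometric meaning. One could therefore hope for good policies whenever the cost is a distance in low dimension. We find the dimension at which this hope fails. Our contributions are as follows:
\begin{itemize}
\item[I.] With \emph{three} features and Euclidean costs, we reduce Label Cover to the problem, preserving its value up to a factor of two. This strengthens the theorem of~\cite{source} in both its hypothesis and its conclusion (Theorem~\ref{thm:three}).
\item[II.] With \emph{two} features and Euclidean, $\ell_1$ or $\ell_\infty$ costs, we give a quasi-polynomial time approximation scheme that competes with all stochastic policies (Theorem~\ref{thm:two} and Algorithm~\ref{alg}).
\item[III.] With general costs, we show that the best polynomial time approximation factor is $m^{1-o(1)}$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:general}).
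\end{itemize}

\section{Policies, best responses, and utility}
We use the model of~\cite{source}. There are $m$ distinct feature values $\xb_1,\dots,\xb_m$. Each has a mass $P(\xb_i)$ and an \emph{outcome} $P(y=1\,|\,\xb_i)$. Given a constant $\gamma\in(0,1)$, we call $w_i=P(y=1\,|\,\xb_i)-\gamma$ the \emph{margin} of $\xb_i$, and we index the values so that $w_1\ge\dots\ge w_m$. Moving from $\xb_i$ to $\xb_j$ costs $c(\xb_i,\xb_j)\geq 0$, and $c(\xb_i,\xb_i)=0$.

A policy $\pi$ accepts $\xb_j$ with probability $\pi_j=\pi(\xb_j)\in[0,1]$. An individual who starts at $\xb_i$ moves to a value $\xb_{j(i)}$ that maximizes her \emph{net benefit} $\pi_j-c(\xb_i,\xb_j)$. Ties go to the smallest index. This is the rule of~\cite{source}, which favors the highest outcome, completed by a fixed order among equal outcomes. The utility of the policy is
\[
u(\pi)=\sum_{i\in[m]}P(\xb_i)\,\pi_{j(i)}\,w_{j(i)} .
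\]

\section{Problem Formulation}
Let $\OPT=\sup_\pi u(\pi)$. A policy achieves a \emph{factor} $\rho\ge1$ if $u(\pi)\ge\OPT/\rho$. All input numbers are rationals written in binary, and $N$ is the input length. An instance has \emph{Euclidean costs on $d$ features} if its feature values are points of $\mathbb{Q}^d$ and $c(\xb,\xb')=\|\xb-\xb'\|_2$.

Both of our lower bounds pass through independent sets. Let $G$ be a directed acyclic graph with node weights $\mu(g)>0$ and total weight $\mu(G)$. Let $\ind(G)$ be the largest weight of an independent set, and let $\lambda(g)$ be the number of nodes on a longest path ending at $g$. A cost \emph{realizes} $G$ if it is positive between distinct values and there are distinct feature values $\src_g,\tgt_g$ (a source and a target for each node) with
\begin{equation}\label{eq:realize}
c(\src_g,\tgt_g)=1,\qquad c(\src_g,\tgt_h)<1\ \text{ if } g\to h,\qquad c(\src_g,\tgt_h)>1\ \text{ otherwise.}
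\end{equation}
The next proposition adapts the geometric weighting that Aouad et al.~\cite{aouad} used for assortment optimization (proven in Appendix~\ref{app:graph}):

\begin{proposition}\label{prop:graph}
Let $c$ realize $G$ and let $T\ge1$. Set $\gamma=1/2$. Give $\tgt_g$ the outcome $(1+T^{-\lambda(g)})/2$ and give $\src_g$ the mass $\mu(g)T^{\lambda(g)}/Z$, where $Z$ normalizes. Set all other outcomes and masses to zero. Then
\[
\ind(G)\le 2Z\cdot\OPT\le \ind(G)+\mu(G)/T .
\]
\end{proposition}

\section{Euclidean Costs on Three Features}
In this section, we show that points in $\mathbb{R}^3$ realize graphs rich enough to encode Label Cover. An instance $\Phi$ of Label Cover is a bipartite multigraph $(U,V,E)$ with a label set $[\sigma]$, where $\sigma\ge2$ is given in unary. Each edge $e$ has a nonempty relation $R_e\subseteq[\sigma]^2$ and a weight $\mu_e>0$, and the weights sum to one. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $R_e$. The largest weight satisfied by a labeling is $\val(\Phi)$. Our main result is the following (proven in Appendix~\ref{app:three}):

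\begin{theorem}\label{thm:three}
From $\Phi$, one can compute in polynomial time a number $C>0$ and an instance with Euclidean costs on three features such that $C\,\val(\Phi)\le\OPT\le2C\,\val(\Phi)$. Consequently, for Euclidean costs on three features:
\begin{itemize}
\item[(i)] For every constant $a>0$, achieving a factor $(\log m)^a$ is NP-hard.
\item[(ii)] For every $\epsilon\in(0,1)$, no quasi-polynomial time algorithm achieves a factor $2^{(\log m)^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.
\item[(iii)] Every constant factor $\rho$ is NP-hard even if $\gamma=1/2$ and the outcomes lie in a finite set that depends only on $\rho$.
\end{itemize}
\end{theorem}

The feature space can be taken to be a product set, as in~\cite{source}. Since Eq.~\ref{eq:realize} only compares costs with $1$, the theorem also holds for the cost $\varphi(\|\xb-\xb'\|_2)$, for any strictly increasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. This includes quadratic costs.

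\xhdr{A one-sided conflict graph}
The classical graph of Feige et al.~\cite{fglss} joins any two inconsistent local assignments. We keep only conflicts that point in one direction, and compensate by making $K=4\sigma^5$ copies of every vertex. Identify $U$ and $V$ with $[|U|]$ and $[|V|]$. Consider the tuples $g=(i,u,a,j,v,b)$ with $i,j\in[K]$, $u\in U$, $v\in V$ and $a,b\in[\sigma]$. Let $\mu(g)$ be the total weight of the edges $e$ between $u$ and $v$ with $(a,b)\in R_e$. The nodes of $G_\Phi$ are the tuples with $\mu(g)>0$. A node is determined by its two positions
\[
\alpha(g)=2\sigma\big((i-1)|U|+u\big)+a,\qquad \beta(g)=2\sigma\big((j-1)|V|+v\big)+b .
\]
There is an arc $g\to h$ if both $\alpha(h)-\alpha(g)$ and $\beta(h)-\beta(g)$ are nonnegative and at least one lies in $\{1,\dots,\sigma-1\}$. The graph is acyclic because $\alpha+\beta$ increases along arcs.

In an independent set, the label of a vertex copy can only decrease as we run through the copies of the other side. Hence it rarely changes, which leads to the following (proven in Appendix~\ref{app:lc}):

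\begin{proposition}\label{prop:lc}
$K^2\,\val(\Phi)\le\ind(G_\Phi)\le K^2\,\val(\Phi)+2K\sigma^3$.
\end{proposition}

\xhdr{Realizing the graph in space}
Nearly coincident unit balls in $\mathbb{R}^3$ are known to form intricate patterns. For instance, their union can have quadratic complexity~\cite{bd}. We put the targets close to a very short segment and the sources close to a unit circle around it. The leading term of $\|\src_g-\tgt_h\|_2^2-1$ is then proportional to a sum of two quadratics, one testing $\alpha$ and the other testing $\beta$. This yields the following (proven in Appendix~\ref{app:embed}):

\begin{proposition}\label{prop:embed}
One can compute in polynomial time points of $\mathbb{Q}^3$ whose Euclidean distances realize $G_\Phi$.
\end{proposition}

\section{Planar Costs}\label{sec:planar}
In this section, we show that two features behave very differently. A cost is \emph{planar} if the feature values are vertices of a given connected planar graph $H$ with positive rational edge lengths, and $c$ is the shortest path distance $\dist$. We have the following theorem (proven in Appendix~\ref{app:two}):

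\begin{theorem}\label{thm:two}
Suppose the cost is planar, or is the Euclidean, $\ell_1$ or $\ell_\infty$ distance on at most two features. For every fixed $\epsilon>0$, a policy with $u(\pi)\ge(1-\epsilon)\OPT$ can be computed deterministically in time $2^{O(\log^7N)}$.
\end{theorem}

In the Euclidean case, each $\pi_j$ is returned exactly, as a rational plus a signed sum of costs. By Theorems~\ref{thm:three} and~\ref{thm:two}, unless NP has quasi-polynomial time algorithms, \emph{Euclidean costs on $d$ features admit a quasi-polynomial time approximation scheme if and only if $d\le2$.}

Our algorithm follows the sampling and separator method of Adamaszek et al.~\cite{ahw}, in the form developed for Voronoi diagrams in planar graphs by Marx and Pilipczuk~\cite{mp} and Pilipczuk et al.~\cite{plw}. Those works select objects from a given list. Here we must also choose probabilities, and an arbitrarily small rounding error can change a best response. Proposition~\ref{prop:anchor} resolves this difficulty. In the rest of the section, the cost is planar and $H$ has $n\ge3$ vertices.

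\xhdr{Menus}
A \emph{menu} $\M$ is a set of indices with positive margin, called \emph{items}, together with values $\pi_k\in[0,1]$. We extend it by zero to a policy. A vertex $v$ \emph{prefers} item $j$ to item $k$ if $\pi_j-\dist(v,\xb_j)>\pi_k-\dist(v,\xb_k)$, or if equality holds and $j<k$. An individual at $\xb_i$ \emph{takes} her favorite item $k$ if its net benefit is positive, or if it is zero and $k\le i$. In that case $\xb_k$ is her best response. Otherwise she stays and contributes nothing. Restricting a policy to the indices with positive margin cannot lower its utility, so it suffices to consider menus.

Add a dummy item $0$ with $\pi_0=0$. The \emph{constraints} of $\M$ are the bounds $0\le\pi_k\le1$ and, for each individual who takes an item, the inequalities expressing that she prefers it to each other item and takes it. Each has the form $\pi_k-\pi_{k'}\le b$ or $\pi_k-\pi_{k'}<b$, where $b$ is a signed sum of at most two terms, each a cost or $1$. Its \emph{slack} is $b-\pi_k+\pi_{k'}$. We repeatedly use the following fact.
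\begin{itemize}
\item[$(\star)$] Suppose we delete some items and change the values of the others, keeping all constraints among the remaining items and $0$. Then whoever took a remaining item still takes it, and everyone else contributes a nonnegative amount.
\end{itemize}
For a vertex set $\X$, we write $u_\X(\M)$ for the contribution of the individuals who start in $\X$. The \emph{weight} of an item is the part of $u_\X(\M)$ due to those who take it.

\xhdr{Guards and separators}
Fix a shortest path tree rooted at each $\xb_j$, and let $\mathcal{P}(v,j)$ be its path from $v$ to $\xb_j$. A subproblem $(\X,\C,\Gamma)$ consists of a vertex set $\X$, a menu $\C$ of \emph{committed} items, and a set $\Gamma$ of \emph{guards}, which are pairs $(v,j)$ of a vertex and an item of $\C$. A menu $\M$ is \emph{admissible} if it extends $\C$ and every \emph{new} item $k\in\M\setminus\C$ satisfies two conditions: $\xb_k\in\X$, and $v$ prefers $j$ to $k$ for all $(v,j)\in\Gamma$. Guards split the problem into independent parts (proven in Appendix~\ref{app:split}):

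\begin{proposition}\label{prop:split}
Let $\M$ be admissible for $(\X,\C,\Gamma)$, and let $S$ be the union of the paths $\mathcal{P}(v,j)$ over some of the guards. Then nobody takes a new item located in $S$. Moreover, for each component $\Y$ of $H-S$, let $\M_\Y$ consist of $\C$ and the new items located in $\Y$. Then
\[
u_\X(\M)=u_{\X\cap S}(\C)+\sum_\Y u_{\X\cap\Y}(\M_\Y).
\]
\end{proposition}

Few paths suffice for a balanced split. This is a variant of the Voronoi separators of~\cite{mp,plw} (proven in Appendix~\ref{app:sep}):

\begin{proposition}\label{prop:sep}
Let $\mathcal{F}$ be a rooted spanning forest of $H$ with at most $r$ trees, and let $Q$ be a set of vertices. There are at most $54\sqrt r$ vertices such that, after removing their paths to the roots of $\mathcal{F}$, every component of $H$ contains at most $|Q|/2$ vertices of $Q$.
\end{proposition}

\xhdr{Candidate probabilities}
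A \emph{grid menu} is one in which every $z_k=D\pi_k$ is an integer, where $D$ is an integer with polynomially many bits, fixed in Appendix~\ref{app:two}. For grid menus, each constraint and each preference of a vertex between two items is equivalent to an inequality $z_k-z_{k'}\le b$ with $b$ an integer. Let $\mathcal{B}$ be the set of the $O(n^3)$ integers that can occur in this way. Set
\[
t_0=\lfloor\log_2m\rfloor+1,\quad \eta=\frac{\epsilon}{2t_0},\quad r=\big\lceil(55\ln(2n)/\eta)^2\big\rceil,\quad q=\lceil54\sqrt r\rceil,\quad \ell=q+\lceil q/\eta\rceil .
\]
The grid is too large to enumerate. Instead, let $\Cand(\C)$ be the set of integers $z\in[0,D]$ such that
\[
\lceil\tau/2\rceil\text{ divides }z\qquad\text{and}\qquad|z-z_k-\Sigma|\le(\ell+1)\tau
\]
for some $k\in\C\cup\{0\}$, some signed sum $\Sigma$ of at most $\ell$ terms from $\mathcal{B}$, and some power of two $\tau\in[1,2D]$. This set has at most $n^{O(\ell)}\log(4D)$ elements. At a small loss, any one item can be moved to a candidate value (proven in Appendix~\ref{app:anchor}):

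\begin{proposition}\label{prop:anchor}
Let $\M$ be a grid menu extending $\C$, let $J$ be a set of at most $q$ items of $\M\setminus\C$, and let $j\in J$. Fix a vertex set $\X$. By deleting items outside $\C\cup J$ and raising values outside $\C$, one can obtain a grid menu $\M'$ in which $z_j\in\Cand(\C)$, every vertex ranks the remaining items as before, and $u_\X(\M')\ge(1-\eta/q)\,u_\X(\M)$.
\end{proposition}

Algorithm~\ref{alg} tries all small sets of items, candidate values and guards, and recurses on the resulting components.

\begin{algorithm}[t]
\small
\caption{\textsc{Solve}$(\X,\C,\Gamma,t)$: It searches for a near optimal admissible grid menu.}\label{alg}
\begin{algorithmic}[1]
\STATE $\M^*\gets\C$; \textbf{if} $t=0$ \textbf{then return} $\M^*$
\FORALL{admissible $\C'$ obtained by adding at most $q$ items to $\C$ one at a time, each with $z_j$ in the candidate set of the menu built so far}
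\FORALL{sets $\Gamma'$ of at most $q$ guards $(v,j)$ with $j\in\C'\setminus\C$}
\STATE $S\gets\bigcup_{(v,j)\in\Gamma'}\mathcal{P}(v,j)$
\STATE $\M\gets\C'\cup\bigcup_\Y\textsc{Solve}(\X\cap\Y,\C',\Gamma\cup\Gamma',t-1)$, over the components $\Y$ of $H-S$
\STATE \textbf{if} $u_\X(\M)>u_\X(\M^*)$ \textbf{then} $\M^*\gets\M$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\M^*$
\end{algorithmic}
\end{algorithm}

\section{General Costs}
Without geometry, every acyclic graph can be realized. The exponent of the best approximation factor is then attained by \emph{threshold rules}, which accept $\xb_1,\dots,\xb_j$ for some $j\ge0$ and reject all other values (proven in Appendix~\ref{app:general}):

\begin{theorem}\label{thm:general}
For any costs, the best threshold rule achieves a factor $m$. For every $\epsilon>0$, achieving a factor $m^{1-\epsilon}$ is NP-hard, even if the cost is a metric.
\end{theorem}

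\section{Conclusions}
Under Euclidean costs, we have shown that utility maximization admits a quasi-polynomial time approximation scheme with two features and is as hard to approximate as Label Cover with three.

Several questions remain. Our scheme is far from practical, and we do not know whether a polynomial time scheme exists in the plane. Our hard instances use very unevenly spaced coordinates with polynomially many bits, so they do not settle the case of evenly spaced grids. Finally, the construction relies on the curvature of the Euclidean ball, and it leaves open the $\ell_1$ and $\ell_\infty$ costs on three features.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:graph}}\label{app:graph}
Given an independent set $I$, accept exactly the targets $\tgt_g$ with $g\in I$. An individual at $\src_g$ with $g\in I$ has net benefit zero at $\src_g$ and at $\tgt_g$, and negative net benefit everywhere else. She moves to $\tgt_g$, which has the higher outcome, so $\src_g$ contributes $\mu(g)/(2Z)$. All other contributions are nonnegative. This proves the lower bound.

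Conversely, given any policy $\pi$, define the independent set
\[
I(\pi)=\{g:\ \pi(\tgt_g)=1\text{ and }\pi(\tgt_h)<1\text{ for all arcs }g\to h\}.
\]
Staying has nonnegative net benefit, so nobody pays more than $1$. An individual at $\src_g$ therefore ends at $\tgt_g$, at some $\tgt_h$ with $g\to h$, or at a value with negative margin. In the first case, $\pi(\tgt_g)=1$ and her best net benefit is zero, which forces $g\in I(\pi)$. The contribution of $\src_g$ is then $\mu(g)/(2Z)$. In the other cases it is at most $\mu(g)/(2ZT)$, since $\lambda(h)\ge\lambda(g)+1$ along arcs. Hence $2Z\,u(\pi)\le\mu(I(\pi))+\mu(G)/T$. \qed

Since $I(\pi)$ can be read off from $\pi$, our lower bounds apply both to estimating $\OPT$ and to finding a policy.

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
Take the points of Proposition~\ref{prop:embed}. Let $\Omega$ be the set of all their coordinates and use $\Omega^3$, which has polynomial size, as the feature space. Apply Proposition~\ref{prop:graph} with $T=2\sigma^4$. A random labeling shows that $\val(\Phi)\ge\sigma^{-2}$, and we have $\mu(G_\Phi)\le K^2\sigma^2$. Thus both $2K\sigma^3$ and $\mu(G_\Phi)/T$ are at most $K^2/(2\sigma^2)\le K^2\val(\Phi)/2$. By Proposition~\ref{prop:lc},
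\[
K^2\,\val(\Phi)\le2Z\cdot\OPT\le2K^2\,\val(\Phi).
\]
All numbers have polynomially many bits, so the first claim holds with $C=K^2/(2Z)$.

(i) For every constant $a'>0$, it is NP-hard to distinguish $\val(\Phi)=1$ from $\val(\Phi)\le(\log n)^{-a'}$ on instances of size $n$ with $\sigma\le n$~\cite[Corollary~1.4]{ds}. Take $a'=a+1$ and note that $\log m=O(\log n)$.

(ii) We use the PCP theorem with parallel repetition~\cite{raz}, in the bounded degree form of~\cite{feige}. For every $k$, it maps a 3SAT formula of size $n$, in time $n^{O(k)}$, to an instance $\Phi$ whose label set and degrees have size $2^{O(k)}$. The value is $1$ if the formula is satisfiable and $2^{-\Omega(k)}$ otherwise. For $k=\lceil(\log n)^{2/\epsilon}\rceil$, our instance has quasi-polynomial size and $\log m=O(k^{1+\epsilon/2})$. Hence $(\log m)^{1-\epsilon}=o(k)$, and the stated factor would decide satisfiability.

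(iii) Take $k$ to be a large constant depending on $\rho$. Then $\sigma$, $K$, $T$ and the degrees are bounded, and it remains to bound $\lambda$. Color $U$ and $V$ with a bounded number $\chi$ of colors so that distinct vertices with a common neighbor get different colors. Number each side in nondecreasing order of color.

Consider an arc $g\to h$, say with $0<\alpha(h)-\alpha(g)<\sigma$; the other case is symmetric. The two nodes share $(i,u)$, so the triple $(i,\mathrm{color}(u),a)$ increases lexicographically. Their vertices in $V$ are both adjacent to $u$, so they are equal or have different colors. As $\beta(h)\ge\beta(g)$, the triple $(j,\mathrm{color}(v),b)$ does not decrease. Each triple takes at most $K\chi\sigma$ values, and therefore $\lambda\le2K\chi\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:lc}}\label{app:lc}
We have $|\alpha(h)-\alpha(g)|<\sigma$ if $g$ and $h$ share $(i,u)$, and $|\alpha(h)-\alpha(g)|>\sigma$ otherwise. The same holds for $\beta$ and $(j,v)$.

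For the lower bound, take all nodes whose labels agree with an optimal labeling. Their weight is $K^2\val(\Phi)$. Between two of them, each difference of positions is zero or exceeds $\sigma$ in absolute value, so they form an independent set.

For the upper bound, let $I$ be independent. Call the nodes with a given pair $(i,j)$ a \emph{block}. A vertex of $U\cup V$ is \emph{ambiguous} in a block if the nodes of $I$ in that block give it at least two labels.

Fix $(i,u)$. Suppose $I$ gives $u$ the label $a$ in block $(i,j)$ and the label $a'$ in block $(i,j')$, where $j<j'$. Then $a'\le a$, as otherwise the two nodes would be joined by an arc. So, as $j$ varies, the intervals spanned by the labels of $u$ have disjoint interiors in $[1,\sigma]$, and $u$ is ambiguous for at most $\sigma-1$ values of $j$. The symmetric statement holds for each $(j,v)$. Hence each edge has an ambiguous endpoint in at most $2K\sigma$ blocks.

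Now write
\[
\mu(I)=\sum_{i,j\in[K]}\ \sum_{e=(u,v)\in E}\mu_e\,\big|\{(a,b)\in R_e:(i,u,a,j,v,b)\in I\}\big| .
\]
Each cardinality is at most $\sigma^2$, so the terms with an ambiguous endpoint total at most $2K\sigma^3$. In each block, extend the labels of the unambiguous vertices to a labeling. In each remaining term, the cardinality is at most one, and it is zero unless this labeling satisfies $e$. These terms total at most $\val(\Phi)$ per block. \qed

\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}
\xhdr{A sum of two quadratics detects the arcs}
Let $L=4^\sigma$ and $f(\xi)=(1-\xi)(1-L\xi)$. For an integer $k$,
\[
f(4^{-k})\ \begin{cases}\ge2L&\text{if }k<0,\\ =0&\text{if }k=0,\\ \in[-L,-9/4]&\text{if }0<k<\sigma,\\ \in[9/16,1]&\text{if }k>\sigma.\end{cases}
\]
Put $X_g=4^{\alpha(g)}$, $Y_g=4^{-\beta(g)}$ and $F(g,h)=f(X_g/X_h)+f(Y_h/Y_g)$. A difference of positions never equals $\sigma$. Therefore, for $h\ne g$,
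\begin{equation}\label{eq:sign}
F(g,h)\le-1\ \text{ if }g\to h,\qquad F(g,h)\ge1/2\ \text{ otherwise.}
\end{equation}

\xhdr{The points}
Let $M$ be the largest of all the numbers $X_g$ and $1/Y_g$, so that $M\ge L+1$, and let $\delta=M^{-8}$. Define
\begin{align*}
\tgt_g&=\Big(\delta^2X_g,\ \ \tfrac14\delta^5(L+1)X_g^2Y_g,\ \ \tfrac12\delta^4X_g^2(1-\delta^2LY_g^2)\Big),\\
A_g&=-\tfrac12\delta^2X_g+\tfrac14\delta^4(L-1)X_gY_g^2,\qquad B_g=\delta Y_g,\\
\src_g&=\tgt_g+\frac{(2A_g,\ 2B_g,\ 1-A_g^2-B_g^2)}{1+A_g^2+B_g^2}.
\end{align*}
These are rational points with polynomially many bits. The last fraction is a unit vector, so $\|\src_g-\tgt_g\|_2=1$.

\xhdr{The distances}
Fix $h\ne g$ and let $\Delta=\tgt_h-\tgt_g$. Abbreviate $A=A_g$, $B=B_g$, $(X_0,Y_0)=(X_g,Y_g)$ and $(X,Y)=(X_h,Y_h)$. We need the sign of
\begin{align*}
\mathcal{E}&=(1+A^2+B^2)\big(\|\tgt_h-\src_g\|_2^2-1\big)\\
&=(1+A^2+B^2)\|\Delta\|_2^2-4A\Delta_1-4B\Delta_2-2(1-A^2-B^2)\Delta_3 .
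\end{align*}
Regard the last line as a polynomial in $\delta$. Modulo $\delta^8$, its four terms are
\begin{align*}
(1+A^2+B^2)\|\Delta\|_2^2&\equiv\delta^4(X-X_0)^2+\delta^6Y_0^2(X-X_0)^2,\\
-4A\Delta_1&\equiv2\delta^4X_0(X-X_0)-\delta^6(L-1)Y_0^2X_0(X-X_0),\\
-4B\Delta_2&\equiv-\delta^6(L+1)Y_0(X^2Y-X_0^2Y_0),\\
-2(1-A^2-B^2)\Delta_3&\equiv-\delta^4(X^2-X_0^2)+\delta^6Y_0^2(X^2-X_0^2)+\delta^6L(X^2Y^2-X_0^2Y_0^2).
\end{align*}
The coefficients of $\delta^4$ cancel. Those of $\delta^6$ add up to
\[
Y_0^2\big(X^2-(L+1)XX_0+LX_0^2\big)+X^2\big(Y_0^2-(L+1)YY_0+LY^2\big)=X^2Y_0^2\,F(g,h).
\]
To bound the remainder, consider the sum of the absolute values of the coefficients of a polynomial in $\delta$. It is at most $M^3$ for each $\Delta_i$, at most $M^2$ for $A$, and at most $1$ for $B$. Hence it is at most $23M^{10}$ for $\mathcal{E}$, and
\[
\big|\mathcal{E}-\delta^6X^2Y_0^2F(g,h)\big|\le23M^{10}\delta^8=23M^{-6}\delta^6<\tfrac12M^{-2}\delta^6 .
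\]
Since $X^2Y_0^2\ge M^{-2}$ and $|F(g,h)|\ge1/2$, the numbers $\mathcal{E}$ and $F(g,h)$ have the same sign. So Eq.~\ref{eq:sign} gives Eq.~\ref{eq:realize}.

Finally, the points are distinct. No two sources and no two targets coincide, because $\|\src_g-\tgt_h\|_2=1$ only for $g=h$. Targets have norm below $1/2$, and so sources have norm above $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
We obtain utility $(1-O(\epsilon))\OPT$ for small rational $\epsilon$, which suffices. Every menu has nonnegative utility, so we may assume $\OPT>0$. Let $u_0$ be the smallest positive mass times the smallest positive margin. By Theorem~\ref{thm:general}, some threshold rule has positive utility, and its proof shows that this rule can be taken to accept only positive margins. Hence $\OPT\ge u_0$. We first treat planar costs.

\xhdr{Step 1: grid menus suffice}
Let $D_0$ be a common denominator of the edge lengths, $D_1=\lceil m/(\epsilon u_0)\rceil$ and $D=D_0D_1$. We round as in the region construction of~\cite{ad}. Given a menu, let $\phi_1<\phi_2<\cdots$ be the distinct nonzero fractional parts of the numbers $D_0\pi_k$. Replace $\phi_s$ by $(\lfloor(D_1-m)\phi_s\rfloor+s)/D_1$. The new fractional parts lie in $(0,1)$ and have the same strict order. Thus every comparison between a difference $\pi_k-\pi_{k'}$ and a multiple of $1/D_0$ is unchanged, and all constraints still hold. No value drops by more than $m/D_1$. By $(\star)$, we obtain a grid menu and lose at most $\epsilon u_0$.

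\xhdr{Step 2: the recursion}
Algorithm~\ref{alg} always returns an admissible grid menu. We claim that, if $\M$ is an admissible grid menu with fewer than $2^t$ new items, then the returned menu $\M^*$ satisfies
\[
u_\X(\M^*)\ge(1-\eta)^{2t}\,u_\X(\M).
\]
We use induction on $t$. Let $W\le u_\X(\M)$ be the total weight of the new items. If $W=0$, which covers $t=0$, then $u_\X(\M^*)\ge u_\X(\C)\ge u_\X(\M)$ by $(\star)$. So assume $W>0$.

\emph{Sampling.} Let $\theta=\ln(2n)/r$, so that $q\theta\le\eta$. For each vertex $v$, consider the shortest prefix of its ranking of the new items that has weight at least $\theta W$. If we draw $r$ new items independently in proportion to weight, we miss this prefix with probability at most $e^{-\theta r}=1/(2n)$. So some set $R$ of at most $r$ new items meets all $n$ prefixes. Let $j_v$ be the favorite of $v$ in $R$. The new items that $v$ prefers to $j_v$ have weight less than $\theta W$.

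\emph{Separating.} By the triangle inequality, every vertex on $\mathcal{P}(v,j_v)$ also has favorite $j_v$ in $R$. These paths therefore form a rooted spanning forest with at most $r$ trees. Apply Proposition~\ref{prop:sep}, with $Q$ the locations of the new items. Let $\Gamma'$ consist of the pairs $(v,j_v)$ for the at most $q$ vertices obtained. Let $J$ be the set of their items and $S$ the union of their paths. Delete every new item that $v$ prefers to $j_v$ for some $(v,j_v)\in\Gamma'$. No item of $R$ is deleted, and the loss is at most $q\theta W\le\eta\,u_\X(\M)$. Every remaining new item outside $J$ now satisfies the guards $\Gamma'$.

\emph{Committing.} Apply Proposition~\ref{prop:anchor} to the items of $J$ in turn, each time moving the treated item from $J$ to the committed menu. This retains a fraction $(1-\eta/q)^q\ge1-\eta$ of $u_\X$. Call the resulting menu $\M'$ and the committed menu $\C'$. All rankings are preserved, so $\C'$ is admissible for $(\X,\C,\Gamma)$ and $\M'$ is admissible for $(\X,\C',\Gamma\cup\Gamma')$. In particular, the algorithm tries the pair $(\C',\Gamma')$.

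\emph{Recursing.} For each component $\Y$ of $H-S$, the menu $\M'_\Y$ is admissible for the recursive call on $\Y$ and has fewer than $2^{t-1}$ new items. Apply the induction hypothesis to each call, and apply Proposition~\ref{prop:split} both to $\M'$ and to the menu assembled in line~5. This gives
\[
u_\X(\M^*)\ge(1-\eta)^{2t-2}u_\X(\M')\ge(1-\eta)^{2t}u_\X(\M),
\]
as claimed.

We run \textsc{Solve}$(V(H),\emptyset,\emptyset,t_0)$ and note that $(1-\eta)^{2t_0}\ge1-\epsilon$. Each call makes at most $(n^{O(\ell)}\log(4D))^q$ recursive calls. For fixed $\epsilon$, we have $q=O(\log^2n)$, $\ell=O(\log^3n)$ and $t_0=O(\log n)$. The total time is $2^{O(\log^7N)}$.

\xhdr{Step 3: from the plane to planar graphs}
Draw all segments between pairs of feature values, merge overlaps, and put a vertex at every feature value and every crossing. Measure each edge in the given norm. This gives a planar graph with $O(m^4)$ vertices, all with rational coordinates. (If it has fewer than three, add pendant vertices.) By the triangle inequality, its distances between feature values equal the costs. For $\ell_1$ and $\ell_\infty$ the edge lengths are rational, and we are done. The last two steps deal with irrational Euclidean lengths.

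\xhdr{Step 4: moving a menu between nearby costs}
Let $\Lambda=\lceil\log_{1+\epsilon}(m/\epsilon)\rceil+1$, $\nu>0$ and $\tau=(4\Lambda+3)\nu$. A \emph{short sum} is a formal signed sum of at most $4\Lambda+2$ terms, each a cost entry or $1$. Let $c$ and $c'$ be costs that are positive between distinct values and differ entrywise by at most $\nu$. Assume that each short sum either vanishes for both costs or exceeds $(2\Lambda+1)\tau$ in absolute value for both. We show how to turn a menu with utility $W>0$ under $c$ into one with utility at least $(1-2\epsilon)W-2\Lambda\nu$ under $c'$.

Weights and constraints below are those of the given menu under $c$. Delete the items of weight below $\epsilon W/m$. Form a graph on the other items and $0$, with an edge for each constraint of slack below $\tau$. We partition it by ball growing~\cite{awer}. Pick a center, starting with $0$, and take the smallest ball around it whose next breadth-first layer weighs at most $\epsilon$ times the ball. Make the ball a cluster, delete the items in that layer, and repeat on the rest of the graph. A ball that reaches radius one weighs at least $\epsilon W/m$, and each further layer multiplies its weight by more than $1+\epsilon$. So every radius is at most $\Lambda$. The total deleted weight is at most $2\epsilon W$.

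In each cluster, keep the value of the center. Reset the other values along a breadth-first tree, so that each tree constraint has the same slack under $c'$ as it had under $c$. Values move by at most $2\Lambda\nu$, so slacks change by at most $(4\Lambda+2)\nu<\tau$. Constraints with slack at least $\tau$ therefore still hold. Any other non-tree constraint between surviving items lies inside a cluster, and it closes a cycle with at most $2\Lambda$ tree constraints. Adding the slacks around this cycle with suitable signs cancels the values and leaves a short sum. Under $c$, this sum is below $(2\Lambda+1)\tau$ in absolute value, so it vanishes for both costs. Hence the slack of the constraint is unchanged. All constraints hold under $c'$, and $(\star)$ gives the claimed utility.

\xhdr{Step 5: Euclidean costs}
We use the standard bound that a nonzero signed sum of $k$ square roots of $b$-bit rationals has absolute value at least $2^{-O(2^kkb)}$. Indeed, after clearing denominators, it is an algebraic integer with at most $2^k$ conjugates, each of size $2^{O(kb)}$, whose product is a nonzero integer.

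Each edge length in Step~3 is the square root of a rational. Group these lengths and the number $1$ into classes with rational ratios; this only requires testing whether rationals are squares. Representatives of the classes are linearly independent over $\mathbb{Q}$, because square roots of distinct squarefree integers are~\cite{bes}. Replacing each irrational representative by a rational approximation thus defines a $\mathbb{Q}$-linear map $\psi$ with $\psi(1)=1$. Apply $\psi$ to the edge lengths, with enough accuracy that the length of every simple path changes by at most $\nu$.

For fixed $\epsilon$, we have $2^{4\Lambda+2}=m^{O(1)}$. By the bound above, we can take $\nu=2^{-N^{O(1)}}$ so that the following hold:
\begin{itemize}
\item[(a)] All edge lengths remain positive, and $2\Lambda\nu\le\epsilon u_0$.
\item[(b)] Every nonzero short sum of $c$ exceeds $(2\Lambda+1)\tau+(4\Lambda+2)\nu$ in absolute value.
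\item[(c)] For every vertex $v$ off the segment from $\xb_i$ to $\xb_j$, $\|\xb_i-v\|_2+\|v-\xb_j\|_2>\|\xb_i-\xb_j\|_2+2\nu$.
\end{itemize}
By (c), the segments remain shortest paths, so the new planar cost is $c'=\psi(c)$. By (b) and linearity, $c$ and $c'$ satisfy the assumptions of Step~4, which are symmetric.

By Step~4, the optimum under $c'$ is at least $(1-3\epsilon)\OPT$. We approximate it by Steps~1 and~2, and use Step~4 again to move the result back to $c$. This last move takes polynomial time, since it only compares rational slacks and weights. Each value it produces is a rational plus a signed sum of costs. The final utility is $(1-O(\epsilon))\OPT$. \qed

\subsection{Proof of Proposition~\ref{prop:split}}\label{app:split}
Let $k$ be a new item. Suppose a shortest path from $\xb_i$ to $\xb_k$ meets $\mathcal{P}(v,j)$ for a guard $(v,j)$. Exchanging the ends of the two paths at a common vertex gives
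\[
\dist(\xb_i,\xb_j)+\dist(v,\xb_k)\le\dist(\xb_i,\xb_k)+\dist(v,\xb_j).
\]
So the advantage of $j$ over $k$ in net benefit is at least as large at $\xb_i$ as at $v$. Since $v$ prefers $j$ to $k$ and ties are broken in the same way everywhere, $\xb_i$ also prefers $j$ to $k$.

This applies whenever $\xb_k\in S$, and whenever $\xb_k$ lies in a component of $H-S$ that does not contain $\xb_i$. Thus the favorite of an individual in $S$ belongs to $\C$, and the favorite of an individual in $\Y$ belongs to $\M_\Y$. Both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
Extend $H$ to a plane triangulation, which has $3n-6$ edges and $2n-4$ faces. Let $H^*$ be its dual graph without the edges dual to $\mathcal{F}$. As $\mathcal{F}$ has no cycle, $H^*$ is connected. As $\mathcal{F}$ has at least $n-r$ edges, the cycle space of $H^*$ has dimension at most $r-1$. This dimension cannot increase under taking minors, and it equals $(k-1)^2$ for the $k\times k$ grid. So $H^*$ has no such grid minor for $k=\lceil\sqrt r\rceil+1\le3\sqrt r$.

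A planar graph without a $k\times k$ grid minor has treewidth less than $6k$~\cite{rst}. For each vertex of $Q$, put a token on one incident face. Removing a suitable bag of a tree decomposition, that is, at most $6k$ faces, leaves components of $H^*$ with at most $|Q|/2$ tokens each. We choose the corners of these faces, at most $18k\le54\sqrt r$ vertices. Let $S$ be the union of their paths to the roots.

Let $v\notin S$. No vertex in the subtree of $\mathcal{F}$ rooted at $v$ is a corner of a removed face. Walk around this subtree, starting on one side of the parent edge of $v$ and ending on the other, or all the way around if $v$ is a root. The walk visits exactly the faces incident with the subtree and crosses no edge of $\mathcal{F}$. Hence all faces incident with $v$ lie in one of the remaining components of $H^*$. Adjacent vertices share a face, so the tokens of each component of $H-S$ lie in a single such component. \qed

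\subsection{Proof of Proposition~\ref{prop:anchor}}\label{app:anchor}
Consider the constraints of $\M$ together with all preferences of all vertices between pairs of items. Write each as $z_k-z_{k'}\le b$ with $b\in\mathcal{B}$, and measure its slack as the nonnegative integer $b-z_k+z_{k'}$. Let $G_\tau$ be the undirected graph on the items and $0$ with an edge for each inequality of slack below $\tau$.

Let $\tau\ge1$ be the smallest power of two for which $G_\tau$ has a path of at most $\ell$ edges from $j$ to some $k\in\C\cup\{0\}$. The inequality $z_j-z_0\le D$ shows that $\tau\le2D$. Summing along the path gives $|z_j-z_k-\Sigma|\le\ell\tau$, where $\Sigma$ is a signed sum of at most $\ell$ terms from $\mathcal{B}$. If $\tau=1$, then $z_j\in\Cand(\C)$ already.

Otherwise, we delete a light layer, in the spirit of~\cite{baker}. By minimality of $\tau$, the breadth-first layers $1,\dots,\ell$ around $j$ in $G_{\tau/2}$, some of which may be empty, avoid $\C\cup\{0\}$. At least $q/\eta$ of them also avoid $J$. One of these has weight at most $(\eta/q)\,u_\X(\M)$, and we delete its items. We then raise $z_j$ and all values in the earlier layers by the same integer in $[0,\tau/2)$, chosen so that $z_j$ becomes a multiple of $\tau/2$.

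An inequality between a raised item and a surviving item that is not raised, including $0$, is not an edge of $G_{\tau/2}$. It has slack at least $\tau/2$ and still holds. All other inequalities among survivors are unchanged. So the values stay in $[0,D]$, the rankings are preserved, and $z_j\in\Cand(\C)$. No value has decreased, so by $(\star)$ the loss is at most the deleted weight. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Fix a policy $\pi$ and an index $j$ with $w_j>0$. Let $p_j$ be the mass of the individuals whose best response to $\pi$ is $\xb_j$. Each of them can reach $\xb_j$ at cost at most $1$. Under the rule that accepts $\xb_1,\dots,\xb_j$, such an individual has nonnegative net benefit at $\xb_j$ and nonpositive net benefit at every rejected value. Ties favor small indices, so she is accepted, with margin at least $w_j$. This rule therefore has utility at least $p_jw_j$. Since $u(\pi)\le\sum_{j:w_j>0}p_jw_j$, the best of these rules and the rule that rejects everyone achieves a factor $m$.

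For hardness, take a graph on $n$ nodes with unit weights and orient its edges by a linear order to obtain $G$. Use $m=2n$ feature values $\src_g,\tgt_g$. Let the distance between $\src_g$ and $\tgt_g$ be $1$, let the distance between $\src_g$ and $\tgt_h$ be $3/4$ if $g\to h$, and let all other distances between distinct values be $5/4$. This is a metric, and it realizes $G$. Proposition~\ref{prop:graph} with $T=n$ gives
\[
\ind(G)\le2Z\cdot\OPT\le\ind(G)+1\le2\,\ind(G).
\]
Approximating $\ind(G)$ within $n^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$~\cite{zuck}. Taking $\epsilon'=\epsilon/2$ proves the claim. \qed

\end{document}
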